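# A Logarithmic Ceiling for MMD Privacy Audits with Fixed or Translation-Invariant Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits based on the maximum mean discrepancy (MMD) reject a differential privacy claim when the MMD between two output distributions exceeds a threshold. Their weakness at large $\varepsilon$ has been attributed to sample size. We show that it persists with unlimited samples whenever the kernel is translation-invariant or is fixed without knowing the location of the outputs. On the Gaussian and Laplace mechanisms, the largest refutable $\varepsilon$ is then only logarithmic in the true one. For example, a Laplace mechanism with true parameter 148 passes every translation-invariant MMD audit of the claim $\varepsilon=10$.

For additive noise with any density and a known shift, we determine this ceiling up to an additive constant. For noise with identity covariance and an unknown shift of length at least $\mu$, we find the exact constant in each dimension as $\mu\to\infty$. We also show that a different combination of the same kernel averages escapes the ceiling.

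## 1 Introduction

A privacy audit looks for evidence that an algorithm leaks more than its differential privacy (DP) guarantee [8] allows. Kernel methods suit this task because they need only samples of the output. González, Dulce Rubio, Ramdas and Ribero [12] proved that, for a kernel with values in $[0,1]$, the output distributions of an $(\varepsilon,\delta)$-DP mechanism on neighboring datasets satisfy

$$\mathrm{MMD}(P,Q)\le\sqrt2\,\theta(\varepsilon,\delta),\qquad \theta(\varepsilon,\delta):=1-\frac{2(1-\delta)}{1+e^\varepsilon}. \tag{1}$$

Their sequential test takes (1) as its null hypothesis. It rejects after about $\Delta^{-2}$ samples when the MMD exceeds the threshold by $\Delta$.

They identify large $\varepsilon$ as a limitation, explaining that $\Delta$ becomes small and the sample complexity large. This leaves open whether $\Delta$ is positive at all. If it is not, the mechanism satisfies the null hypothesis, and neither more samples nor a better betting strategy can help.

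We answer this question for additive-noise mechanisms, optimizing over both the kernel and the threshold. We call the supremum of the refutable values of $\varepsilon$ the *ceiling*. Our contributions are as follows.

- **A formula for the ceiling.** For any noise density, the ceiling for kernels fixed in advance is governed by the signal-to-noise ratio of a single Fourier feature (Theorem 3.1). The upper bound also covers translation-invariant kernels tuned to the mechanism. If the true privacy parameter $\varepsilon_0$ is large, the ceiling for a known shift is $\log\varepsilon_0+O(1)$ for Gaussian noise and $2\log\varepsilon_0+O(1)$ for Laplace noise.
- **Exact constants.** Suppose the noise has identity covariance in $\mathbb R^d$ and the shift is only known to have length at least $\mu$. As $\mu\to\infty$, the ceiling is $2\log(\mu/j_d)+o(1)$, where $j_d$ is the first positive zero of the Bessel function $J_{d/2-1}$ (Theorem 3.2). For Gaussian noise we give matching bounds for all $d$ and $\mu$, and the exact high-dimensional limit (Theorem 3.3).
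- **A limit on the median heuristic.** With the Gaussian kernel and the pooled median bandwidth from $m$ pilot pairs, a level-$\alpha$ MMD audit has power at most $\alpha+14me^{-\varepsilon}$ against *every* mechanism (Theorem 3.4).
- **A way past the ceiling.** Reweighting the three kernel averages that make up the MMD gives a sequential test for i.i.d. outputs. On the Gaussian mechanism in fixed dimension, it refutes claims up to a constant fraction of a large $\varepsilon_0$, with expected stopping time of optimal order (Theorem 3.5).

**Related work.** MMD auditing appears in DP-Auditorium [15], and [12] sharpened its threshold and made it sequential. Inequality (1) passes through total variation, which already loses information. On the Gaussian and Laplace mechanisms with large $\varepsilon_0$, that step costs a constant factor, whereas the loss we prove is exponential. Kutta et al. [16] report experiments in which a classifier-based sequential auditor detects bugs over a wider range of $\varepsilon$ than [12]. Ramdas et al. [19] show that standard kernels lose power in high dimension when testing $P=Q$. The obstruction here is already present in one dimension and with infinite data. To our knowledge, the best value over all kernels had not been determined. Appendix C credits the tools we use.

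## 2 Preliminaries

**Notation.** We write $P,Q$ for the output distributions on two neighboring datasets. A *kernel* is a bounded, measurable, nonconstant, positive semidefinite function $K$ on $\mathbb R^d\times\mathbb R^d$, with feature map $\varphi$ into a separable Hilbert space. Its diameter is $D_K=\sup_{x,y}\|\varphi(x)-\varphi(y)\|$. If $0\le K\le1$, then $D_K\le\sqrt2$. The kernel is *translation-invariant* if it depends only on $x-y$. The symbol $\asymp$ hides universal constants.

**Definition 2.1.** The pair $(P,Q)$ is $(\varepsilon,\delta)$-DP if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 2.2** ([13])**.** For independent $X,X'\sim P$ and $Y,Y'\sim Q$, let
$$A=\mathbb EK(X,X'),\qquad B=\mathbb EK(Y,Y'),\qquad C=\mathbb EK(X,Y).$$
Then $\mathrm{MMD}(P,Q)^2=A+B-2C$. We also write $h_K(P,Q)=\mathrm{MMD}(P,Q)/D_K$.

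The exact constant in Theorem 3.2 comes from the following extremal result. Its one-dimensional case is due to Bohman [3].

**Theorem 2.1** (Ehm, Gneiting and Richards [9])**.** *If the characteristic function of a probability density $p$ on $\mathbb R^d$ vanishes outside the unit ball, then $\int|x|^2p(x)\,dx\ge4j_d^2$.*

## 3 Limits of MMD Auditing

We first define the audits under study. We then give a general formula for their ceiling, sharpen it in the main cases, and describe a test that avoids it. Proofs are in Appendices A and B.

### 3.1 Problem statement

The proof of (1) in [12] shows that $h_K\le\mathrm{TV}(P,Q)$, and DP pairs have $\mathrm{TV}(P,Q)\le\theta(\varepsilon,\delta)$ [14]. No smaller threshold for $h_K$ is valid, whatever the kernel. To see this, take two points whose features are nearly $D_K$ apart. Give them masses $(1\pm\theta)/2$ under $P$ and $(1\mp\theta)/2$ under $Q$. This pair is $(\varepsilon,\delta)$-DP, and $h_K$ is arbitrarily close to $\theta$.

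**Definition 3.1 (MMD audit).** A level-$\alpha$ MMD audit of the claim $(\varepsilon,\delta)$ with kernel $K$ is any test on i.i.d. samples that rejects with probability at most $\alpha$ whenever $h_K(P,Q)\le\theta(\varepsilon,\delta)$. It may be sequential and may use any number of samples.

Both algorithms of [12] are MMD audits. Define
$$\varepsilon_K(P,Q)=2\operatorname{artanh}h_K(P,Q).$$
Since $\theta(\varepsilon,\delta)\ge\theta(\varepsilon,0)=\tanh(\varepsilon/2)$, **every claim with $\varepsilon\ge\varepsilon_K(P,Q)$ is rejected with probability at most $\alpha$**, for any $\delta$. Conversely, the null hypothesis is false exactly when $1+e^\varepsilon<(1-\delta)(1+e^{\varepsilon_K})$.

An additive-noise mechanism releases a query value plus noise $Z$. We assume throughout that $Z$ has a density on $\mathbb R^d$, and write $P_a$ for the law of $a+Z$. Neighboring datasets give a pair $(P_a,P_{a+v})$, with *location* $a$ and *shift* $v$.

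**Definition 3.2 (Ceiling).** For a set $V$ of shifts,
$$\varepsilon^*(V)=\sup_K\ \inf_{a\in\mathbb R^d,\ v\in V}\varepsilon_K(P_a,P_{a+v}).$$

The supremum is over all kernels, and the kernel may depend on the noise law and on $V$. For a translation-invariant kernel the location is irrelevant. Hence $\varepsilon^*(\{v\})$ bounds all such kernels at once, at every location. This covers translation-invariant kernels selected from a pilot sample or with full knowledge of the mechanism.

All our lower bounds on $\varepsilon^*$ use kernels with values in $[0,1]$ and remain true with $\sqrt2$ in place of $D_K$. They are therefore achieved by the test of [12] with its original threshold.

### 3.2 A general formula for the ceiling

Let $\beta(\omega)=|\mathbb Ee^{i\langle\omega,Z\rangle}|^2$. For $\omega\ne0$, set
$$r(\omega,v)=\frac{\beta(\omega)\,(1-\cos\langle\omega,v\rangle)}{1-\beta(\omega)}.$$
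This is half the squared change in the mean of the feature $e^{i\langle\omega,x\rangle}$, divided by its variance. For compact $V$, define
$$R(V)=\inf_\pi\ \sup_{\omega\neq0}\int r(\omega,v)\,d\pi(v),$$
where $\pi$ ranges over probability measures on $V$.

**Theorem 3.1.** *For any noise density and any compact $V$ with $R=R(V)<\infty$:*

1. *$\sinh^2(\varepsilon^*(V)/2)\le R$.*
2. *If $R\ge1$, then $\cosh^2(\varepsilon^*(V)/2)\ge R/(5+4\log R)$.*
3. *If $V$ is a single shift, then $\sinh^2(\varepsilon^*(V)/2)\ge R/160$.*

For large $R$, the ceiling is thus $\log R$ up to an error $O(\log\log R)$. For a known shift the error is $O(1)$. Theorem 3.3 shows that the logarithm in part 2 cannot be removed in general.

For Gaussian and Laplace noise, the supremum over $\omega$ is approached at low frequencies, where $r$ depends only on the variance. A large privacy loss comes from the tails of the noise, which this ratio does not measure.

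### 3.3 Optimal and practical kernels

An auditor would like to catch every mechanism whose shift is too large for its noise. This corresponds to $V_\mu=\{v:|v|\ge\mu\}$.

**Theorem 3.2.** *Fix $d$ and a noise density with identity covariance. As $\mu\to\infty$,*
$$\varepsilon^*(V_\mu)=2\log(\mu/j_d)+o(1).$$

In one dimension this is $2\log(2\mu/\pi)+o(1)$. The answer is the same for Gaussian noise, for Laplace noise, and for bounded noise that gives no privacy at all. It is attained asymptotically by a compactly supported kernel: the autocorrelation of the first Dirichlet eigenfunction of a ball.

For Gaussian noise we can also let the dimension vary.

**Theorem 3.3.** *Let $Z\sim N(0,I_d)$ and $\rho=\mu^2/(2d)$. Let $V$ be either $V_\mu$ or the sphere $\{|v|=\mu\}$.*

1. *For all $d\ge1$ and $\mu>0$,*
$$\sinh^2\frac{\varepsilon^*(V)}2\asymp\frac{\rho}{\min\{d,\ \log(e+\rho)\}}.$$
2. *If $d\to\infty$ with $\rho$ fixed, then $\tanh^2(\varepsilon^*(V)/2)\to\rho\,(1+\rho)^{-1-1/\rho}$. Gaussian kernels attain this limit.*

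The upper bounds for the sphere apply to all radial kernels at once, however the bandwidth is chosen.

The experiments in [12] use the Gaussian kernel with the median heuristic [11]. For the standard pooled version of this heuristic, we need no assumption on the mechanism.

**Theorem 3.4.** *Let $P,Q$ be arbitrary distributions on $\mathbb R^d$. Draw $m$ pilot points from each, and let $\hat\sigma$ be the median of the $\binom{2m}2$ pairwise distances. On fresh samples, run any level-$\alpha$ MMD audit of $(\varepsilon,\delta)$ with kernel $\exp(-|x-y|^2/2\hat\sigma^2)$, read as $\mathbf 1\{x=y\}$ if $\hat\sigma=0$. The audit rejects with probability at most $\alpha+14me^{-\varepsilon}$.*

### 3.4 An alternative approach based on cross-similarity

To violate (1) at large $\varepsilon$, the averages $A$ and $B$ must be within $O(e^{-\varepsilon})$ of their maximum. The next inequality is violated as soon as $C$ is small enough relative to them. It is a kernel version of the Diaz–Metcalf inequality [6].

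**Lemma 3.1.** *If $0\le K\le1$ and $(P,Q)$ is $(\varepsilon,\delta)$-DP, then $A+B\le2\cosh(\varepsilon)\,C+2\delta$.*

**Algorithm 1.** Set $c=\cosh\varepsilon$. In each round $t$:

1. Draw fresh independent $X,X'\sim P$ and $Y,Y'\sim Q$.
2. Compute
$$\xi_t=\frac{K(X,X')+K(Y,Y')-c\,[K(X,Y)+K(X',Y')]-2\delta}{4c}.$$
3. Reject if $\sum_{i\ge1}\frac1{i(i+1)}\prod_{s\le t}(1+2^{-i}\xi_s)\ge1/\alpha$.

**Theorem 3.5.** *Let $0\le K\le1$ and $\alpha\le1/2$, and let $T$ be the stopping time of Algorithm 1.*

1. *If $(P,Q)$ is $(\varepsilon,\delta)$-DP, then $\mathbb P(T<\infty)\le\alpha$.*
2. *If $A+B>0$ and $g:=1-(2cC+2\delta)/(A+B)>0$, then*
$$\mathbb ET=O\!\left(\frac{e^\varepsilon}{g^2(A+B)}\,\log\frac{\log(6/g)}{\alpha}\right).$$
3. *Take noise $N(0,I_d)$, a shift of length $\mu$, the kernel $\exp(-|x-y|^2/2d)$, and $\delta\le0.1$. Every claim with $\varepsilon\le\mu^2/(2d+4)-1$ is rejected with $\mathbb ET=O(e^\varepsilon\log(1/\alpha))$. Any test that has level $\alpha$ on DP pairs needs at least $\frac12e^\varepsilon\log(1/\alpha)$ sample pairs in expectation to reject.*

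In fixed dimension, one Gaussian kernel therefore refutes claims of order $\mu^2$ through Lemma 3.1. Through (1), no translation-invariant kernel gets beyond $2\log\mu+O(1)$.

## 4 Examples

The following bounds come from part 1 of Theorem 3.1. They hold for every translation-invariant kernel and every sample size.

**Laplace mechanism.** Take unit scale and shift $\varepsilon_0$, so that $\varepsilon_0$ is the true pure DP parameter. Then
$$r(\omega,\varepsilon_0)=\frac{1-\cos\omega\varepsilon_0}{2\omega^2+\omega^4},$$
whose supremum is $\varepsilon_0^2/4$. Hence $\cosh\varepsilon_K\le1+\varepsilon_0^2/2$.

**Gaussian mechanism.** For noise $N(0,I_d)$ and $|v|=\mu$,
$$r(\omega,v)=\frac{1-\cos\langle\omega,v\rangle}{e^{|\omega|^2}-1},$$
whose supremum is $\mu^2/2$. Hence $\cosh\varepsilon_K\le1+\mu^2$. With $d=1$, this is the model for the DP-SGD canary scores in [12].

For fixed $\delta\in(0,1)$, the true parameter satisfies $\varepsilon_0\sim\mu^2/2$ as $\mu\to\infty$ [2]. Moreover, some half-space has probability $1/2$ under $P$ and at most $e^{-\mu^2/2}/(\mu\sqrt{2\pi})$ under $Q$. So for $\mu\ge2$ and $\delta\le0.3$ we have $\varepsilon_0>\mu^2/2$, and thus $\varepsilon_K\le\log(2+4\varepsilon_0)$.

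| Claimed $\varepsilon$ | A Laplace mechanism that passes | A Gaussian mechanism that passes ($\delta\le0.3$) |
|---|---|---|
| 3 | $\varepsilon_0=4.2$ | $\varepsilon_0>4.5$ |
| 5 | $\varepsilon_0=12$ | $\varepsilon_0>36$ |
| 8 | $\varepsilon_0=54$ | $\varepsilon_0>744$ |
| 10 | $\varepsilon_0=148$ | $\varepsilon_0>5500$ |

**A mechanism with no privacy.** Release a secret bit plus uniform noise on $[0,1]$. The output reveals the bit almost surely. The inequality $x^2/\sin^2x\ge1+x^2/3$ gives $r\le6$, so $\cosh\varepsilon_K\le13$. This mechanism passes every translation-invariant MMD audit of the claim $\varepsilon=3.3$.

**The median heuristic.** With $m=20$ and $\alpha=0.05$, Theorem 3.4 shows that no mechanism fails the audit of $\varepsilon=10$ with probability above $0.063$.

## 5 Discussion

For fixed or translation-invariant kernels, the large-$\varepsilon$ limitation of [12] cannot be removed by a sharper threshold, a faster sequential test, or more data. Removing it requires a different null hypothesis, as in Lemma 3.1, or a kernel that depends on the location of the outputs.

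Our bounds do not cover the second option. A kernel built from the optimal classifier attains $h_K=\mathrm{TV}(P,Q)$. Algorithm 1 also has limitations: its guarantee for Gaussian noise needs a bandwidth matched to the noise, and its reach decreases with $d$. Finally, for a single known shift we determine the ceiling only up to an additive constant. The exact constant in that case remains open.

## Appendix A. From Kernels to Spectral Measures

Let $W=Z'-Z$ for independent copies $Z,Z'$ of the noise, so that $\beta(\omega)=\mathbb E\cos\langle\omega,W\rangle$. The function $\beta$ is continuous. Since $Z$ has a density, $\beta$ is less than 1 away from the origin and vanishes at infinity. For a symmetric measure $\Lambda$ on $\mathbb R^d$, put
$$A_\Lambda=\int\beta\,d\Lambda,\qquad C_\Lambda(v)=\int\beta(\omega)\cos\langle\omega,v\rangle\,d\Lambda(\omega).$$

**Lemma A.1.** *For every kernel $K$ there is a symmetric measure $\Lambda$ of mass at most 1 such that, for all $v$,*
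$$C_\Lambda(v)\ge0\qquad\text{and}\qquad\inf_ah_K(P_a,P_{a+v})^2\le A_\Lambda-C_\Lambda(v).$$

*Proof.* Let $\psi(x,y)=\|\varphi(x)-\varphi(y)\|^2/D_K^2\in[0,1]$. Expanding the squares gives
$$h_K^2=\mathbb E\psi(X,Y)-\tfrac12\mathbb E\psi(X,X')-\tfrac12\mathbb E\psi(Y,Y'). \tag{2}$$

Let $U_L=[0,L]^d$, let $\bar\varphi$ be the mean of $\varphi$ over $U_L$, and set $G=(\varphi-\bar\varphi)\mathbf 1_{U_L}/D_K$. Then $\|G\|\le1$ everywhere. The autocorrelation
$$q_L(x)=2L^{-d}\int\langle G(a),G(a+x)\rangle\,da$$
is continuous, even and positive definite. Its value at zero equals the mean of $\psi$ over $U_L\times U_L$, which is at most 1. By Bochner's theorem, $k_L=1-q_L(0)+q_L$ is the characteristic function of a symmetric probability measure $\Lambda_L$.

For fixed $x,y$,
$$1-k_L(y-x)=L^{-d}\!\int\|G(a+x)-G(a+y)\|^2da=L^{-d}\!\int_{U_L}\psi(a+x,a+y)\,da+e_L(x,y).$$
The error $e_L$ comes only from points $a$ within distance $|x|+|y|$ of the boundary of $U_L$, so $e_L\to0$ pointwise. Also $|e_L|\le2$, because $1-k_L\in[0,2]$ and $\psi\in[0,1]$.

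Average (2) for the pair $(P_a,P_{a+v})$ over $a\in U_L$. By dominated convergence, the average is
$$\mathbb Ek_L(W)-\mathbb Ek_L(W+v)+o(1)=A_{\Lambda_L}-C_{\Lambda_L}(v)+o(1).$$
Since $\psi\le1$, we also have $C_{\Lambda_L}(v)=\mathbb Ek_L(W+v)\ge-o(1)$.

Finally, let $\Lambda$ be a vague subsequential limit of $\Lambda_L$. Both $A_{\Lambda_L}$ and $C_{\Lambda_L}(v)$ converge along this subsequence, because $\beta$ vanishes at infinity. ∎

**Lemma A.2.** *Let $k\ge0$ be the nonconstant characteristic function of a symmetric probability measure $\Lambda$, and let $K(x,y)=k(x-y)$. For the pair $(P_a,P_{a+v})$,*
$$h_K^2\ge\mathrm{MMD}^2/2=A_\Lambda-C_\Lambda(v).$$
*If $k(v)=0$, this is at least $1-2(1-A_\Lambda)$.*

*Proof.* We have $D_K\le\sqrt2$, $A=B=\mathbb Ek(W)=A_\Lambda$, and $C=\mathbb Ek(W+v)=C_\Lambda(v)$. If $k(v)=0$, then
$$C_\Lambda(v)=-\int(1-\beta(\omega))\cos\langle\omega,v\rangle\,d\Lambda(\omega)\le1-A_\Lambda.\qquad∎$$

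Below, $h$ denotes the infimum of $h_K(P_a,P_{a+v})$ over $a\in\mathbb R^d$ and $v\in V$, for the kernel under discussion. If $h=\tanh(\varepsilon/2)$, then
$$\sinh^2(\varepsilon/2)=\frac{h^2}{1-h^2},\qquad\cosh^2(\varepsilon/2)=\frac1{1-h^2}.$$

## Appendix B. Proofs in Section 3

### B.1 Proof of Theorem 3.1

*Part 1.* Fix a kernel and take $\Lambda$ from Lemma A.1. For a probability measure $\pi$ on $V$, let $R_\pi=\sup_\omega\int r(\omega,v)\,d\pi(v)$, and suppose it is finite. Then
$$h^2\le\iint\beta(\omega)(1-\cos\langle\omega,v\rangle)\,d\pi\,d\Lambda\le R_\pi\int(1-\beta)\,d\Lambda\le R_\pi(1-A_\Lambda).$$
Since $C_\Lambda\ge0$, we have $h^2\le A_\Lambda$. Hence $h^2\le R_\pi(1-h^2)$. Take the infimum over $\pi$.

*Part 2.* The case $R=1$ is trivial, so fix $1<R'<R$. Apply Fan's minimax theorem [10] to the compact convex set of measures $\pi$ and the finitely supported distributions on frequencies. It gives frequencies $\omega_i\ne0$ and probability weights $w_i$ with $\sum_iw_i\,r(\omega_i,v)\ge R'$ for all $v\in V$. Define
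$$\Psi(x)=\sum_iw_i\,\frac{1-\cos\langle\omega_i,x\rangle}{1-\beta(\omega_i)}.$$
Then $\mathbb E\Psi(W)=1$, and $\Psi(v)\ge R'$ on $V$.

The function $\sqrt\Psi$ is even and subadditive, since $\sqrt{\Psi(x-y)}$ is a Euclidean distance between vectors of Fourier features. So $\Psi(W+v)\ge R'/4$ unless $\Psi(W)>R'/4$, an event of probability at most $4/R'$.

For $\lambda>0$, the function $k=e^{-\lambda\Psi}$ is a compound Poisson characteristic function. It satisfies
$$1-\mathbb Ek(W)\le\lambda,\qquad\mathbb Ek(W+v)\le e^{-\lambda R'/4}+4/R'.$$
With $\lambda=4\log R'/R'$, Lemma A.2 gives $1-h^2\le(5+4\log R')/R'$. Let $R'\uparrow R$.

*Part 3.* Fix $\omega$ with $r=r(\omega,v)>0$. It suffices to find a kernel with $h^2/(1-h^2)\ge r/(16\pi^2)$. Let $b=\beta(\omega)$, and let $\zeta\in(0,\pi]$ be the distance from $\langle\omega,v\rangle$ to $2\pi\mathbb Z$. We use
$$r\le\frac{\zeta^2}{2(1-b)},\qquad1-\beta(n\omega)\le n^2(1-b)\quad(n\in\mathbb Z). \tag{3}$$
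The second bound follows from $1-\cos nx\le n^2(1-\cos x)$.

Suppose first that $r\le2\pi^2$. The function $k(x)=(1+\cos n\langle\omega,x\rangle)/2$ gives
$$h^2\ge\beta(n\omega)(1-\cos n\zeta)/2.$$
If $b\le1/2$, take $n=1$ to get $h^2\ge r/4$. Otherwise take
$$n=\left\lfloor\min\{(2(1-b))^{-1/2},\ \pi/\zeta\}\right\rfloor\ge1.$$
Then $\beta(n\omega)\ge1/2$ and $1-\cos n\zeta\ge2n^2\zeta^2/\pi^2$. As $n$ is at least half the minimum, (3) gives
$$h^2\ge\frac{\min\{r,\pi^2\}}{8\pi^2}\ge\frac r{16\pi^2}.$$

Now suppose $r>2\pi^2$. On the circle $\mathbb R/2\pi\mathbb Z$, let $f(s)=\cos(\pi s/\zeta)\mathbf 1\{|s|\le\zeta/2\}$ and $F=(f*f)/\|f\|_2^2$. Then $F\ge0$ and $F(\pm\zeta)=0$. Its Fourier coefficients $\lambda_n$ are nonnegative and sum to 1, and
$$\sum_nn^2\lambda_n=\|f'\|_2^2/\|f\|_2^2=\pi^2/\zeta^2.$$
Take $k(x)=F(\langle\omega,x\rangle)$. By (3),
$$1-A_\Lambda=\sum_n\lambda_n(1-\beta(n\omega))\le\frac{\pi^2(1-b)}{\zeta^2}\le\frac{\pi^2}{2r}.$$
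Since $k(v)=0$, Lemma A.2 gives $1-h^2\le\pi^2/r$. Hence $h^2/(1-h^2)\ge r/\pi^2-1\ge r/(2\pi^2)$. ∎

### B.2 Proof of Theorem 3.2

Since $1-\tanh^2(\varepsilon/2)\sim4e^{-\varepsilon}$, we must show that $\mu^2\inf_K(1-h^2)\to4j_d^2$. Identity covariance gives $1-\beta(\omega)\le|\omega|^2$ everywhere, and $1-\beta(\omega)\sim|\omega|^2$ at the origin.

*Construction.* Let $f\ge0$ be the first Dirichlet eigenfunction of the ball of radius $\ell/2$, extended by zero and normalized so that $\|f\|_2=1$. Its eigenvalue is $4j_d^2/\ell^2$. The function $k=f*f$ is a nonnegative characteristic function that vanishes for $|x|\ge\ell$. By Plancherel's theorem,
$$1-A_\Lambda\le\int|\omega|^2d\Lambda=\|\nabla f\|_2^2=4j_d^2/\ell^2. \tag{4}$$
Take $\ell=(1-\gamma)\mu$ with $\gamma\in(0,1)$. For every $v\in V_\mu$,
$$C_\Lambda(v)\le\mathbb P(|W|>\gamma\mu)=o(\mu^{-2}),$$
because $W$ has a finite second moment. Hence $\limsup\mu^2(1-h^2)\le4j_d^2/(1-\gamma)^2$. Let $\gamma\downarrow0$.

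*Optimality.* Take $\mu_n\to\infty$ and kernels with $\mu_n^2(1-h_n^2)\to M<\infty$. We show that $M\ge4j_d^2$. Lemma A.1 gives measures $\Lambda_n$ with
$$(1-A_{\Lambda_n})+C_{\Lambda_n}(v)\le1-h_n^2\qquad\text{for }|v|\ge\mu_n, \tag{5}$$
where both terms on the left are nonnegative.

Let $N_n$ be the image of $\Lambda_n$ under $\omega\mapsto\mu_n\omega$. Its mass lies between $A_{\Lambda_n}$ and 1, so it tends to 1. By (5),
$$\int\mu_n^2\big(1-\beta(u/\mu_n)\big)\,dN_n(u)\le M+o(1). \tag{6}$$
The properties of $\beta$ give $1-\beta(\omega)\ge c_Z\min\{|\omega|^2,1\}$ for some $c_Z>0$. So (6) makes the sequence $(N_n)$ tight, and a subsequence converges weakly to a symmetric probability measure $N$. The integrand in (6) is nonnegative and converges to $|u|^2$ uniformly on compact sets. Therefore $\int|u|^2dN\le M$.

For $|x|\ge1$, inequality (5) gives
$$\left|\int\cos\langle u,x\rangle\,dN_n(u)\right|\le C_{\Lambda_n}(\mu_nx)+(1-A_{\Lambda_n})\to0.$$
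Thus the characteristic function of $N$ vanishes outside the unit ball. In particular, $N$ has a density, and Theorem 2.1 gives $M\ge4j_d^2$. ∎

### B.3 Proof of Theorem 3.3

The sphere is contained in $V_\mu$. It therefore suffices to prove the lower bounds for $V_\mu$ and the upper bounds for the sphere.

*Lower bounds.* For the Gaussian kernel with bandwidth $\sigma$, direct integration gives
$$A=B=(1+2/\sigma^2)^{-d/2},\qquad C=A\exp\!\big(-|v|^2/(2\sigma^2+4)\big). \tag{7}$$
With $\sigma^2=d/s$, this yields
$$h^2\ge e^{-s}\left(1-e^{-\rho s/(1+2s/d)}\right). \tag{8}$$

Taking $s=1$ shows that the supremum of $h^2$ over kernels is at least a constant times $\min\{\rho,1\}$. This settles part 1 for $\rho\le5$. It also shows that $\sinh^2(\varepsilon^*/2)\asymp\cosh^2(\varepsilon^*/2)$ for $\rho\ge5$. In that range we use two kernels:

- The choice $s=3\log\rho/\rho\le1$ in (8) gives $1-h^2\le(3\log\rho+1)/\rho$.
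- The kernel in (4) with $\ell=\mu$ vanishes on $V_\mu$. By Lemma A.2, it gives $1-h^2\le8j_d^2/\mu^2\le10d/\rho$. Here we used $j_d^2\le d(d+4)/2$, the Rayleigh quotient of $1-|x|^2$ on the unit ball.

The better of the two proves the lower bound in part 1. For part 2, let $d\to\infty$ in (8) and use
$$\max_{s\ge0}e^{-s}(1-e^{-\rho s})=\rho(1+\rho)^{-1-1/\rho}. \tag{9}$$

*Spherical averages.* Let $\nu=d/2-1$. The mean of $\cos\langle\omega,v\rangle$ over $|v|=\mu$ is $\Omega(\mu|\omega|)$, where
$$\Omega(x)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x)=\prod_{n\ge1}(1-x^2/z_n^2).$$
Here $j_d=z_1<z_2<\cdots$ are the positive zeros of $J_\nu$. Comparing the coefficients of $x^2$ gives $\sum_nz_n^{-2}=1/(2d)$. For $\nu\ge0$ we have $j_d>\nu$ and $|J_\nu|\le1$ [5].

The product is nonnegative for $x\le j_d$. For $x\ge j_d$, Stirling's formula gives
$$|\Omega(x)|\le\Gamma(\nu+1)(2/\nu)^\nu=O\big(\sqrt\nu\,(2/e)^\nu\big).$$
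Also, $1-y\ge e^{-2y}$ on $[0,1/2]$. So for all sufficiently large $d$,
$$\Omega(x)\ge e^{-x^2/d}\ \text{ if }x^2\le j_d^2/2,\qquad\Omega(x)\ge-e^{-d/8}\ \text{ for all }x. \tag{10}$$

Fix a kernel and put $\eta=1-h^2$. Averaging Lemma A.1 over the sphere gives
$$\eta\ge(1-A_\Lambda)+\bar C,\qquad\bar C:=\int e^{-|\omega|^2}\Omega(\mu|\omega|)\,d\Lambda\ge0. \tag{11}$$

*Upper bound in part 1.* With $\pi$ uniform on the sphere, Theorem 3.1 gives $\sinh^2(\varepsilon^*/2)\le\rho$. This suffices if $d$ or $\rho$ is below a universal constant. So assume that both are large. Since $h^2/(1-h^2)\le1/\eta$, it is enough to show that $\rho\eta$ is at least a constant times $\min\{d,\log\rho\}$.

This is immediate if $\eta\ge\rho^{-1/2}$. It is also immediate if $8d\rho\eta>j_d^2/2$, because $j_d\ge d/4$. Assume that neither holds. In particular, $\eta\le1/4$.

Place the missing mass of $\Lambda$ at infinity. By (11) and Markov's inequality, the set where $e^{-|\omega|^2}\ge1-2\eta$ has $\Lambda$-mass at least $1/2$. On this set $|\omega|^2\le4\eta$, so $\mu^2|\omega|^2\le8d\rho\eta\le j_d^2/2$. Now (10) and (11) give
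$$\rho^{-1/2}>\eta\ge\bar C\ge\tfrac14e^{-8\rho\eta}-e^{-d/8}.$$
Therefore $8\rho\eta\ge\min\{d/8,\ \frac12\log\rho\}-\log8$, as required.

*Upper bound in part 2.* Fix $M$. For $x^2\le Md$ we have $x^2/j_d^2\to0$, so the product formula gives $\Omega(x)=e^{-x^2/2d}+o(1)$ uniformly. For $x^2>Md$, (10) gives
$$\Omega(x)\ge e^{-x^2/2d}-e^{-M/2}-e^{-d/8}.$$
As $M$ is arbitrary, $\Omega(x)\ge e^{-x^2/2d}-o(1)$ uniformly in $x$. Thus, uniformly over kernels,
$$h^2\le A_\Lambda-\bar C\le\int e^{-|\omega|^2}\big(1-e^{-\rho|\omega|^2}\big)\,d\Lambda+o(1).$$
Equation (9) finishes the proof. ∎

### B.4 Proof of Theorem 3.4

Call a bandwidth $\sigma$ *useful* if its kernel has $h_K(P,Q)>\tanh(\varepsilon/2)$. Given any other bandwidth, the audit rejects with probability at most $\alpha$.

These kernels have $D_K=\sqrt2$, so $h_K^2\le1-C$. A useful $\sigma$ therefore has $C<4e^{-\varepsilon}$. The kernel is at least $e^{-1/2}$ at distances up to $\sigma$, so
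$$\mathbb P(|X-Y|\le\sigma)\le4\sqrt e\,e^{-\varepsilon}.$$
Let $I$ be the union of the intervals $[0,\sigma]$ over all useful $\sigma$. This set is not random. By continuity of measure, $\mathbb P(|X-Y|\in I)$ satisfies the same bound.

At least half of the $m(2m-1)$ pilot distances are at most $\hat\sigma$. Only $m(m-1)$ pairs lie within a sample. Hence at least $m/2$ of the $m^2$ cross distances are at most $\hat\sigma$. If $\hat\sigma$ is useful, all of these lie in $I$. By Markov's inequality,
$$\mathbb P(\hat\sigma\text{ is useful})\le\frac{m^2\cdot4\sqrt e\,e^{-\varepsilon}}{m/2}\le14me^{-\varepsilon}.\qquad∎$$

### B.5 Proofs of Lemma 3.1 and Theorem 3.5

*Proof of Lemma 3.1.* For signed measures, write $\langle F,G\rangle=\iint K\,dF\,dG$. Let $F=e^\varepsilon Q-P$ and $G=e^\varepsilon P-Q$. By DP, the negative parts $F_-$ and $G_-$ have mass at most $\delta$. Also $G_+\le e^\varepsilon P$ and $F\le e^\varepsilon Q$. Since $0\le K\le1$,
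$$0\le\langle F_+,G_+\rangle=\langle F,G\rangle+\langle F_-,G_+\rangle+\langle F,G_-\rangle\le(e^{2\varepsilon}+1)C-e^\varepsilon(A+B)+2e^\varepsilon\delta.$$
Divide by $e^\varepsilon$. ∎

*Proof of Theorem 3.5.*

*Part 1.* The variables $\xi_t$ are i.i.d. and lie in $[-1,1/2]$. By Lemma 3.1, their mean is nonpositive. The statistic in step 3 is therefore a nonnegative supermartingale starting at 1, and Ville's inequality [18] applies.

*Part 2.* The numerator of $\xi_t$ is a difference of two nonnegative terms, bounded by $2$ and $4c$. Since $g>0$, each has mean at most $A+B$. Hence
$$\mathbb E\xi_t=\frac{g(A+B)}{4c},\qquad\mathbb E\xi_t^2\le\frac{(2+4c)(A+B)}{16c^2}\le\frac{3(A+B)}{8c}.$$
Choose $i$ with $\lambda=2^{-i}\in(g/6,g/3]$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\mathbb E\log(1+\lambda\xi_t)\ge\frac{g^2(A+B)}{48c}.$$
The test has stopped by the time $\sum_{s\le t}\log(1+\lambda\xi_s)$ reaches $\log(i(i+1)/\alpha)$. The increments are bounded and at most 1, so Wald's identity gives
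$$\mathbb ET\le\frac{48c\,[1+\log(i(i+1)/\alpha)]}{g^2(A+B)}.$$
Finally, $i\le\log_2(6/g)$.

*Part 3.* By (7) with $\sigma^2=d$, we have $A=B\ge1/e$ and $cC/A\le1/e$. Thus $g\ge1-1/e-e/10>1/3$, and part 2 gives the upper bound.

For the lower bound, let $w=1/(1+e^\varepsilon)$. The pair
$$P'=(1-w)P+wQ,\qquad Q'=wP+(1-w)Q$$
is $(\varepsilon,0)$-DP. The density of $P\times Q$ with respect to $P'\times Q'$ is at most $(1-w)^{-2}\le\exp(2e^{-\varepsilon})$. Let $T'$ be the rejection time of a level-$\alpha$ test, and assume it is almost surely finite under $(P,Q)$, as otherwise its mean is infinite. A change of measure and Jensen's inequality give
$$\alpha\ge\mathbb P_{P',Q'}(T'<\infty)\ge\mathbb E_{P,Q}\exp(-2e^{-\varepsilon}T')\ge\exp\big(-2e^{-\varepsilon}\,\mathbb E_{P,Q}T'\big).$$
Taking logarithms completes the proof. ∎

## Appendix C. Detailed Comparison with Related Work

The Fourier representation of the MMD for translation-invariant kernels is standard [20]. Averaging a Hilbert-space embedding over translations goes back to Aharoni, Maurey and Mityagin [1]. Lemma A.1 adapts that idea while keeping track of the diameter, which determines the audit threshold.

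The extremal problem in Theorem 2.1 and its optimizer are due to Bohman [3] and to Ehm, Gneiting and Richards [9]. Our contribution there is to show that optimal kernel choice for auditing reduces to that problem, for every noise density with identity covariance.

Spherical averaging and the minimum of $\Omega$ are used in bounds for distance-avoiding sets [4]. The tension between similarity at short and long distances also underlies lower bounds for locality-sensitive hashing [17].

Domingo-Enrich and Mroueh [7] audit with a kernel Rényi divergence built from covariance operators. Their method is not an MMD audit in the sense of Definition 3.1, and neither is the auditor of [16], so our bounds do not restrict them. The mixture of bets and the change of measure in Theorem 3.5 are standard tools of sequential testing [18].
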